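\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\def\eps{\varepsilon}
\def\bR{\mathbb R}
\def\bZ{\mathbb Z}
\def\cE{\mathcal E}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}
\title{Universality and complexity of equilibria\\ in single-period Kyle games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which sets occur as the set of equilibria of Kyle's (1985) model of insider trading with finitely many states and orders, and how hard it is to find an equilibrium. If the admissible orders and the noise distribution can be chosen freely, the worst case already occurs with one trading round and a true value given by a fair coin.

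First, we show that the sets of equilibrium strategies of such games are, up to semialgebraic homeomorphism, exactly the nonempty compact semialgebraic sets. Finding an equilibrium is FIXP-complete, and deciding whether there is more than one equilibrium strategy is $\exists\bR$-complete. Finding a strategy that earns a fraction $1-\eps$ of the optimal profit under its own rational prices is PPAD-complete for inverse polynomial~$\eps$, and for a constant $\eps$ assuming PCP for PPAD.

These constructions use sparse sets of orders. Finally, we prove that for true values with finite support, PPAD-hardness for inverse polynomial $\eps$ persists when all real orders up to a position limit are allowed and the noise density is arbitrarily close to uniform.
\end{abstract}

\section{Introduction}

This paper is about the set of equilibria in the model of \citet{kyle}. An insider learns the true value of an asset and submits an order. A market maker sees the sum of this order and an independent noise trade, and he clears the market at the conditional expectation of the true value. Each side has an easy task. Given the prices, the insider maximises a function of one variable, and given her strategy, the market maker applies Bayes' rule. We ask how complicated it can be to satisfy both requirements at once.

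Much of the literature identifies settings in which the answer is simple. With normal distributions, Kyle's affine equilibrium of the single-period model is unique. Following \citet{mmt}, this was recently proved among all measurable pure strategies by \citet{mt26}. \citet{rv} obtain uniqueness without normality when the insider observes the noise trade. In continuous time, \citet{back} solves the model with Brownian noise for general true values. Whether an iterative procedure finds Kyle's equilibrium is studied by \citet{cl}.

Our starting point is the work of \citet{kl}, who introduce Kyle games with arbitrary finitely supported distributions and finitely many orders. They prove that a sequential equilibrium in mixed strategies exists. With a view to a systematic theory, they describe all equilibria as fixed points of a correspondence (their Remark~2.20), and they derive structural properties in the single-period case. They also find a two-period game whose equilibrium is given by an equation of degree seven (their Example~2.21). This raises two questions. Which structure do the equilibria of all Kyle games share? And does the special form of the game make its fixed point problem easier than a general one?

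We answer both questions. Call a single-period Kyle game \emph{binary} if the true value is $0$ or $1$ with equal probability. Our first main result (Theorem~\ref{t:univ}) states that binary games reproduce, exactly and one-to-one, the fixed points of any self-map of a cube that is built from sums, products, maxima and minima. The coordinates of a fixed point are, up to fixed factors, the probabilities of certain buy orders. Consequently, every nonempty compact semialgebraic set is homeomorphic to a set of equilibrium strategies. Even a unique equilibrium strategy of a game with rational data need not be expressible by radicals (Corollary~\ref{c:sets}).

In Section~\ref{s:compl}, we show that binary games are computationally as hard as general finite games. Finding an exact equilibrium is complete for the class FIXP of algebraic Brouwer problems (Theorem~\ref{t:exact}). Finding an $\eps$-equilibrium, in which prices are rational and the insider forgoes at most a fraction $\eps$ of the optimal profit, is complete for the class PPAD of approximate Brouwer problems (Theorem~\ref{t:approx}). Thus, unless all of PPAD is solvable in polynomial time, no algorithm finds an $\eps$-equilibrium in time polynomial in the size of the game and $1/\eps$. Hardness holds for a constant $\eps$ under the PCP for PPAD conjecture of \citet{bpr}, a proof of which is given in the recent preprint \citet{openai}.

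The games just described have sparse sets of orders and irregular noise. In Section~\ref{s:cont}, we remove both features. If the true value may take any finite number of values, PPAD-hardness for inverse polynomial $\eps$ holds with an interval of real orders and an almost uniform noise density (Theorem~\ref{t:cont}). We do not treat Gaussian noise or unbounded orders.

We are not aware of earlier universality or hardness results for the Kyle model. For Nash equilibria of games with three or more players, universality theorems are due to \citet{bubelis}, \citet{datta}, \citet{levy} and \citet{vv}. The complexity of Nash equilibria was settled by \citet{dgp}, \citet{cdt} and \citet{ey}, and \citet{fpa} treat first-price auctions with subjective priors. In a general game the payoffs are free parameters, whereas in a Kyle game they are generated by Bayes' rule from one additive noise. For cheap talk, \citet{cheap} show that optimal equilibria are hard to find, but there an uninformative equilibrium is always available.

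Several ingredients of our proofs are adapted from this literature. Letting one player imitate another is the device behind the imitation games of \citet{imit}. Expressing squares by reciprocals follows \citet{aam}. Letting two players represent the two sides of a bipartite game follows \citet{dgp} and \citet{cdt}. An error bound that forces exact evaluation of gates is used for a different market model by \citet{lty}. The difficulty specific to the Kyle game is that a price which steers the buying insider necessarily affects the selling insider as well. We arrange the noise such that this reverse effect is a small multiple of the error in the equation to be enforced. It therefore vanishes at every solution.

\section{The single-period Kyle game}

\subsection{Kyle equilibrium}

We follow the notation of \citet{kl}. A \emph{Kyle game} consists of finite sets $E_V,E_X,E_Z\subseteq\bR$ with $0\in E_X$, and of distributions $\nu$ on $E_V$ and $\zeta$ on $E_Z$ with full support. A \emph{strategy} $\xi$ assigns to each true value $v$ a distribution $\xi(v,\cdot)$ on the set of orders~$E_X$. The set of strategies is $\Xi$, and we write $\xi(v,x)$ and $\zeta(z)$ for the masses of points. A \emph{price function} is a map $S:E_X+E_Z\to[\min E_V,\max E_V]$. The insider's gain and expected profit are
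\[
\pi_S(v,x):=x\int\big(v-S(x+z)\big)\,\zeta(dz),\qquad u(\xi,S):=\iint\pi_S(v,x)\,\xi(v,dx)\,\nu(dv).
\]
We refer to the insider who has observed $v$ as \emph{type} $v$.

\begin{definition}[Equilibrium]\label{d:eq}
The function $S$ is \emph{rational} assuming $\xi$ if $S(X+Z)=E[V\mid X+Z]$ almost surely, where $(V,X)\sim\nu\otimes\xi$ and $Z\sim\zeta$ are independent. The pair $(\xi,S)$ is an \emph{$\eps$-equilibrium} if, in addition,
\[
u(\xi,S)\ge(1-\eps)\sup_{\xi'\in\Xi}u(\xi',S).
\]
For $\eps=0$ it is a \emph{Kyle equilibrium}. The set of strategies that are part of a Kyle equilibrium is denoted by $\cE$.
\end{definition}

The set $\cE$ is nonempty by \citet[Theorem~2.7]{kl}. After clearing denominators, the equilibrium conditions are polynomial equations and weak inequalities in $(\xi,S)$. Hence $\cE$ is compact and semialgebraic.

A game is \emph{binary} if $\nu$ is uniform on $\{0,1\}$, $E_X,E_Z\subseteq\bZ$, and $E_X$ contains orders of both signs.

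\subsection{Signal systems}

We first show that additive noise can pool orders in any prescribed way. Fix $n\ge1$, and let $e_0,\dots,e_n$ be the unit vectors of $\bR^{n+1}$. Put $t_i:=i$ for $i<n$ and $t_n:=2n$, and define
\begin{equation}\label{e:orders}
s_i:=t_i+16n^2t_i^2+(16n^2)^2t_i^3,\qquad x_i:=R+s_i,\qquad i=0,\dots,n,
\end{equation}
for an integer $R\ge10s_n$. Note that $s_0=0$ and $s_i\le s_n/2$ for $i<n$. The set of orders is
\[
E_X:=\{0\}\cup\{x_0,\dots,x_n\}\cup\{-2x_0,\dots,-2x_n\}.
\]
It is a Sidon set:

\begin{lemma}\label{l:sidon}
A nonzero difference $x-x'$ of two elements of $E_X$ determines $x$ and $x'$.
\end{lemma}

\begin{proof}
It suffices to show that a sum of two orders determines the summands up to their order. Since $x_i\in[R,1.1R]$, the size of the sum determines the signs of the summands. Sums involving $0$ are then trivial.

It remains to consider the relations $s_i+s_j=s_k+s_l$ and $s_i-s_k=2(s_j-s_l)$. Reducing twice modulo $16n^2$, we see that each of them holds separately for the first, second and third powers of the $t$'s. In the first case this gives $\{i,j\}=\{k,l\}$. In the second case suppose that $i\ne k$. Dividing by the relation for first powers yields $t_i+t_k=t_j+t_l$ and $t_it_k=t_jt_l$. Hence $|t_i-t_k|=|t_j-t_l|$, a contradiction.
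\end{proof}

\begin{definition}[Signal system]
A \emph{signal system} is a finite family of pairs $(P_m,Q_m)$, $m=1,2,\dots$, of nonzero linear forms on $\bR^{n+1}$ with nonnegative coefficients. Its \emph{associated binary game} has the orders above and the noise distribution
\[
\zeta(y_m-x_i):=\frac{P_m(e_i)}{\Lambda x_i},\qquad \zeta(y_m+2x_i):=\frac{Q_m(e_i)}{\Lambda x_i},\qquad y_m:=10Rm,
\]
where $\Lambda$ is the normalising constant and $E_Z$ is the support of $\zeta$.
\end{definition}

Every order flow has the form $y_m+x-x'$, where $x$ is the insider's order, $x'\in E_X$ and $|x-x'|<5R$. By Lemma~\ref{l:sidon}, every flow other than the $y_m$ identifies the insider's order. We call these flows \emph{revealing}. Write $S_m:=S(y_m)$ and
\begin{equation}\label{e:U}
U_i:=\sum_mP_m(e_i)(1-S_m),\qquad U_i':=\sum_mQ_m(e_i)S_m.
\end{equation}
Then
\begin{equation}\label{e:gain}
\pi_S(1,x_i)\ge U_i/\Lambda,\qquad \pi_S(0,-2x_i)\ge2U_i'/\Lambda,
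\end{equation}
with equality if the revealing flows of the order are priced at $1$ and at $0$, respectively. With $p^v_i:=\xi(v,x_i)R/x_i$ and $q^v_i:=\xi(v,-2x_i)R/x_i$, rational pricing at $y_m$ reads
\begin{equation}\label{e:bayes}
S_m\big[P_m(p^0+p^1)+Q_m(q^0+q^1)\big]=P_m(p^1)+Q_m(q^1).
\end{equation}

For probability vectors $p,q\in\bR^{n+1}$, put $\bar x(p):=\sum_ip_ix_i$ and define the strategy $\xi_{p,q}$ by
\[
\xi_{p,q}(1,x_i):=p_ix_i/\bar x(p),\qquad \xi_{p,q}(0,-2x_i):=q_ix_i/\bar x(q).
\]
Every strategy in which type $1$ only buys and type $0$ only sells has exactly one such representation. For this strategy, \eqref{e:bayes} becomes
\begin{equation}\label{e:S}
S_m=\frac{P_m(p)}{P_m(p)+\tau Q_m(q)},\qquad\tau:=\frac{\bar x(p)}{\bar x(q)}.
\end{equation}

\begin{lemma}\label{l:embed}
Suppose that all coefficients of the signal system are positive. Then $\cE$ consists of those $\xi_{p,q}$ for which, with the prices \eqref{e:S} held fixed,
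\begin{equation}\label{e:opt}
p\ \text{maximises}\ \sum_m(1-S_m)P_m(\cdot)\qquad\text{and}\qquad q\ \text{maximises}\ \sum_mS_mQ_m(\cdot)
\end{equation}
over all probability vectors. Each of these strategies is part of a sequential Kyle equilibrium in the sense of \citet{kl}.
\end{lemma}

\begin{proof}
Let $(\xi,S)$ be an equilibrium. If the optimal gain of type $1$ were zero, \eqref{e:gain} would give $S_m=1$ for all $m$. Type $0$ would then have a positive optimal gain and would only sell, which forces $S_m<1$. By this contradiction and its mirror image, both optimal gains are positive, and so $\xi=\xi_{p,q}$ for some $p,q$. Equality holds in \eqref{e:gain} for all orders that are used. This implies \eqref{e:opt}.

Conversely, assume \eqref{e:opt}. Price the revealing flows of buy orders at $1$ and all other revealing flows at $0$. These prices are rational, equality holds in \eqref{e:gain}, and all other gains are nonpositive. Thus we have an equilibrium.

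To see that it is sequential, let type $1$ tremble to buy orders with probability $\kappa$ and to the other orders with probability $\kappa^2$, and let type $0$ do the reverse. As $\kappa\downarrow0$, the posteriors converge to the stated prices.
\end{proof}

\section{Universality of the set of equilibria}

\begin{definition}[Circuit]
A \emph{circuit} is a sequence of variables $z_1,\dots,z_k$. The first $d$ are inputs. Each further variable is a \emph{gate} $z_i=|L_i|$ or $z_i=L_i^2$, where $L_i$ is an affine function of earlier variables. The outputs are affine functions of the variables. The \emph{depth} is the largest number of squaring gates along a chain of dependencies.
\end{definition}

Since $4ab=(a+b)^2-(a-b)^2$ and $2\max(a,b)=a+b+|a-b|$, circuits compute all functions built from constants, sums, products, maxima and minima. In particular, they compute the projection ${\rm clip}:\bR\to[0,1]$. The next theorem says that binary games simulate all of them.

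\begin{theorem}\label{t:univ}
Let $F:[0,1]^d\to[0,1]^d$ be computed by a circuit. There are a binary Kyle game, orders $x_1,\dots,x_d$ and positive rational numbers $r_1,\dots,r_d$ such that
\[
\xi\longmapsto\big(r_1\xi(1,x_1),\dots,r_d\xi(1,x_d)\big)
\]
is a bijection from $\cE$ onto the set of fixed points of $F$. Every $\xi\in\cE$ is part of a sequential equilibrium. If the circuit has rational coefficients, then $\zeta$ is rational, and for circuits of bounded depth the construction takes polynomial time.
\end{theorem}

\begin{corollary}\label{c:sets}
(i) Every nonempty compact semialgebraic subset of $[0,1]^d$ is the bijective linear image of the set $\cE$ of some binary game. Hence, up to semialgebraic homeomorphism, the sets $\cE$ are exactly the nonempty compact semialgebraic sets.

(ii) For every algebraic number $\alpha\in(0,1)$, there is a binary game with rational data and a unique equilibrium strategy, in which the probability of some order is a positive rational multiple of $\alpha$.
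\end{corollary}

\begin{proof}
Ad (i). A closed semialgebraic set has the form $\bigcup_a\bigcap_b\{g_{ab}\ge0\}$ with finitely many polynomials $g_{ab}$ \citep[Theorem~2.7.2]{bcr}. It is therefore the zero set of $D:=\min\{1,\min_a\max_b(-g_{ab})^+\}$. Pick a point $z^\circ$ of the set and apply Theorem~\ref{t:univ} to $F(z):=z+D(z)(z^\circ-z)$.

Ad (ii). Take a rational polynomial $f$ and a rational interval $[a,b]\subseteq[0,1]$ such that $f(a)<0<f(b)$ and $\alpha$ is the only root in $[a,b]$. Then $\alpha$ is the only fixed point of $F(z):=\max\{a,\min\{b,z-f(z)\}\}$.
\end{proof}

\subsection{A normal form for fixed point problems}

We identify a probability vector $(p_0,\dots,p_n)$ with the point $(p_1,\dots,p_n)$ of
\[
\Sigma:=\{p\in\bR^n_+:\ p_1+\dots+p_n\le1\},
\]
and linear forms on $\bR^{n+1}$ with affine functions on $\Sigma$. The maximum norm is denoted by $\|\cdot\|$.

The following lemma rewrites a fixed point problem in terms of the one nonlinearity that we obtain from Bayes' rule. Part~(ii) excludes spurious solutions, even under a perturbation that is proportional to the residual.

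\begin{lemma}\label{l:normal}
For $F$ as in Theorem~\ref{t:univ}, there are positive integers $n,b$ and a map $h:\Sigma\to\bR^n$ of the form
\begin{equation}\label{e:h}
h_i(p)=W_i(p)+c_i\,\frac{2-p_i}{2+p_i},\qquad W_i\ \text{affine},\quad |W_i|,|c_i|\le\tfrac18\ \text{on }\Sigma,
\end{equation}
with the following properties.
\begin{enumerate}
\item[(i)] The map $p\mapsto5b\,(p_1,\dots,p_d)$ is a bijection from the zeros of $h$ onto the fixed points of $F$. Every zero satisfies $\sum_is_ip_i=s_n/2$, with $s_i$ from \eqref{e:orders}.
\item[(ii)] Let $p\in\Sigma$ maximise $\langle g,\cdot\rangle$ over $\Sigma$, where $|g_i-m_ih_i(p)|\le\|h(p)\|/100$ for all $i$ and some $m_i\in[1,4]$. Then $h(p)=0$.
\end{enumerate}
For a rational circuit the coefficients of $h$ are rational, and for bounded depth they are computable in polynomial time.
\end{lemma}

\begin{proof}
\emph{Step 1 (Quadratic equations).} By clipping the inputs, we may assume that the circuit maps $\bR^d$ into $[0,1]^d$. For $i\le d$, add gates $z_{i^+}=|F_i|$ and $z_{i^-}=|1-F_i|$. Let $k$ be the total number of variables. We now regard them as independent and define on $\bR^k_+$
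\[
\Phi_i(z):=\begin{cases}
z_{i^+}-z_i(1+z_{i^+}+z_{i^-})/2&\text{for an input }z_i,\\
L_i(z)^2-z_i^2&\text{for a gate }z_i=|L_i|,\\
L_i(z)^2-z_i&\text{for a gate }z_i=L_i^2.
\end{cases}
\]
At a zero of $\Phi$ all gates are evaluated correctly, so that $z_{i^+}+z_{i^-}=1$. Hence the zeros correspond bijectively to the fixed points of $F$.

If $z_i=0$, then $\Phi_i(z)\ge0$. If $\Phi(z)\ge0$ in all coordinates, then the inputs are at most $2$, and each gate is at most $|L_i|$ or $L_i^2$, respectively. Going through the gates in order, we find an integer $b$ such that
\begin{equation}\label{e:b}
\Phi(z)\ge0\quad\Longrightarrow\quad z_1+\dots+z_k\le b.
\end{equation}
Only a squaring gate doubles the bit length of the bound. Thus $b$ has polynomial bit length for bounded depth.

\emph{Step 2 (A reference system).} Put $z_i=5bp_i$ for $i\le k$. Each $\Phi_i$ is an affine function of $p$ plus a linear combination of the squares $\ell^2$, where $\ell$ runs through the at most $k^2$ forms $(p_j+p_{j'})/2$, $j\le j'\le k$. These forms take values in $[0,1]$.

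Let $\eta:=1/(24k^2)$. For each $\ell$ we add three coordinates to $p$, called $u_+,u_-,w$, and assign to them the \emph{targets} $u_\pm^*,w^*$ given by
\[
2+u^*_\pm:=\frac{2+\eta}{1\pm\eta\ell/4},\qquad 2+w^*:=(2+\eta)\Big(1-\frac{\eta^2\ell^2}{16}\Big).
\]
All targets lie in $[0,2\eta]$. We add a last coordinate $p_n$, which defines $n$. For $\sigma>0$, let $h^\circ:\Sigma\to\bR^n$ have the components
\[
\sigma^2\Phi_i,\qquad \frac1{2+u_\pm}-\frac1{2+u^*_\pm},\qquad \sigma\Big(\frac1{2+w}-\frac1{2+w^*}\Big),\qquad \frac12-\sum_{i=1}^n\frac{s_i}{s_n}p_i
\]
in the coordinates $p_i$ $(i\le k)$, $u_\pm$, $w$ and $p_n$, respectively. Then
\begin{equation}\label{e:inward}
p_i=0\ \Longrightarrow\ h^\circ_i(p)\ge0,\qquad\qquad h^\circ(p)\ge0\ \Longrightarrow\ p_1+\dots+p_n<1.
\end{equation}
For $i=n$, the first implication uses $s_j\le s_n/2$ for $j<n$. In the second, the first $k$ coordinates sum to at most $1/5$ by \eqref{e:b}, the auxiliary coordinates sum to at most $6k^2\eta=1/4$, and $p_n\le1/2$. By the same bounds, each zero of $\Phi$ extends to exactly one zero of $h^\circ$ in $\Sigma$. Thus $h^\circ$ has property (i).

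\emph{Step 3 (Elimination of the squares).} The functions $1/(2+u_\pm^*)$ are affine in $p$, and
\[
\frac1{2+w^*}=\frac{4+u_+^*+u_-^*}{2(2+\eta)^2},\qquad \ell^2=\frac{16(\eta-w^*)}{(2+\eta)\eta^2}.
\]
We obtain $h$ from $h^\circ$ by inserting the first identity into the $w$-components and the second into the first $k$ components, and then removing the stars in the inserted expressions. Each $h_i$ is now an affine function plus a multiple of $1/(2+p_i)=\frac14+\frac14\frac{2-p_i}{2+p_i}$.

We have $|u_\pm-u^*_\pm|\le9\|h^\circ\|$ and $|w-w^*|\le9\|h^\circ\|/\sigma$. Therefore $\|h-h^\circ\|\le C\sigma\|h^\circ\|$ at every point of $\Sigma$, where $C$ is computed from $\eta$ and the coefficients of the squares and does not depend on $\sigma$. We choose $\sigma$ such that $C\sigma\le1/100$. Then $h$ and $h^\circ$ have the same zeros, which proves (i).

\emph{Step 4.} Let $p,g,m_i$ be as in (ii), and suppose that $H:=\|h^\circ(p)\|>0$. By Step~3,
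\[
|g_i-m_ih_i^\circ(p)|\le H/10\qquad\text{for all }i.
\]
Put $\bar g:=\max\{0,g_1,\dots,g_n\}$. If $p_i>0$, optimality gives $g_i=\bar g$. If $p_i=0$, then \eqref{e:inward} gives $g_i\ge-H/10$. Hence $H\le\max\{\bar g,H/10\}+H/10$, and so $\bar g\ge9H/10$.

It follows that $h_i^\circ(p)>0$ whenever $p_i>0$. By \eqref{e:inward}, we get $h^\circ(p)\ge0$ and then $p_1+\dots+p_n<1$. But $\bar g>0$ and optimality require this sum to be $1$. This proves (ii).

Finally, multiplying $h$ by a small positive constant preserves (i) and (ii) and yields the bounds in \eqref{e:h}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:univ}}

We use two families of signals. The first rewards type $1$ for moving $p$ in the direction of $h$. The second rewards type $0$ for moving $q$ towards $p$.

\begin{proof}[Proof of Theorem~\ref{t:univ}]
Take $h$ from Lemma~\ref{l:normal}, $R:=10s_n$ and $\delta\in(0,1/12]$. All constants in $O(\cdot)$ are absolute.

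\emph{Step 1 (Signals).} Let $(\lambda_1,\lambda_2,\lambda_3):=(1,1,-2)$. For $i=1,\dots,n$, define the affine functions
\[
\begin{aligned}
A_{i1}(p)&:=1+p_i,&A_{i2}(p)&:=4+p_i,&A_{i3}(p)&:=4-2p_i,\\
B_{i1}&:=A_{i1}+W_i+3c_i,\quad&B_{i2}&:=A_{i2}+W_i-3c_i,\quad&B_{i3}&:=A_{i3}-2W_i.
\end{aligned}
\]
On $\Sigma$ we have $A_{ij}\ge1$ and $1/2\le B_{ij}\le6$. The gradients are $\nabla A_{ij}=\lambda_je_i$ and $\nabla B_{ij}=\lambda_j(e_i+\nabla W_i)$. A direct computation gives
\[
m_i:=\sum_j\frac{\lambda_j^2}{A_{ij}(p)}=\frac{18(2+p_i)}{A_{i1}(p)A_{i2}(p)A_{i3}(p)}\in[1,4]
\]
and the key identity
\begin{equation}\label{e:key}
\sum_j\lambda_j\frac{B_{ij}(p)}{A_{ij}(p)}=m_iW_i(p)+\frac{9c_i}{A_{i1}(p)A_{i2}(p)}=m_ih_i(p).
\end{equation}
For each $i$, the signal system contains the five pairs
\[
\begin{aligned}
P_{ij}(p)&:=A_{ij}(p)-\delta B_{ij}(p),\qquad&Q_{ij}(q)&:=\delta B_{ij}(q),\qquad j=1,2,3,\\
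P_{i\pm}(p)&:=\delta(2\pm p_i),&Q_{i\pm}(q)&:=2\pm q_i.
\end{aligned}
\]
They are positive on $\Sigma$, and so Lemma~\ref{l:embed} applies.

\emph{Step 2 (Incentives).} Fix $p,q\in\Sigma$ and the prices \eqref{e:S}. We have $\tau\in[0.9,1.1]$ and $|\tau-1|\le\|p-q\|_1$. Put
\[
f_i:=\frac1\delta\sum_j\lambda_j(1-S_{ij}),\qquad\psi_i:=\frac1\delta(S_{i+}-S_{i-}).
\]
Since
\[
\frac{1-S_{ij}}\delta=\frac{\tau B_{ij}(q)}{A_{ij}(p)+\delta\big(\tau B_{ij}(q)-B_{ij}(p)\big)}=\frac{B_{ij}(p)}{A_{ij}(p)}+O(\|p-q\|_1),
\]
identity \eqref{e:key} yields
\begin{equation}\label{e:f}
f_i=m_ih_i(p)+O(\|p-q\|_1).
\end{equation}
With $D_\pm:=\delta(2\pm p_i)+\tau(2\pm q_i)$, we also have
\begin{equation}\label{e:psi}
\psi_i=\frac{4\tau}{D_+D_-}\,(p_i-q_i),\qquad\frac14\le\frac{4\tau}{D_+D_-}\le6.
\end{equation}
Write $Jf:=\sum_if_i(e_i+\nabla W_i)$, so that $\|Jf\|\le2n\|f\|$. Using $\sum_j\lambda_j=0$, the gradients on $\Sigma$ of the two objectives in \eqref{e:opt} are $\delta g$ and $\delta g'$, where
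\begin{equation}\label{e:grad}
g=f-\delta(Jf+\psi),\qquad g'=\psi-\delta Jf.
\end{equation}

\emph{Step 3 (Equilibria).} If $p=q$ and $h(p)=0$, then $f=\psi=0$. Both gradients vanish, and $\xi_{p,p}\in\cE$.

Conversely, let $\xi_{p,q}\in\cE$. Optimality of $q$ gives $\langle g',p-q\rangle\le0$. By \eqref{e:psi}, this implies $\|p-q\|_2\le4\delta\|Jf\|_2$, and hence
\begin{equation}\label{e:pq}
\|p-q\|_1\le8n^2\delta\|f\|.
\end{equation}
Let $n^2\delta$ be a sufficiently small absolute rational constant. Then \eqref{e:f} and \eqref{e:pq} give $\|f\|\le5\|h(p)\|$. Inserting this into \eqref{e:f}--\eqref{e:pq}, we obtain
\[
|g_i-m_ih_i(p)|=O(n^2\delta)\|h(p)\|\le\|h(p)\|/100.
\]
Since $p$ maximises $\langle g,\cdot\rangle$, Lemma~\ref{l:normal}(ii) shows that $h(p)=0$. Then $f=0$, and $p=q$ by \eqref{e:pq}.

Thus $\cE=\{\xi_{p,p}:h(p)=0\}$. At every zero of $h$ we have $\bar x(p)=R+s_n/2$. The assertion follows from Lemma~\ref{l:normal}(i) with $r_i:=5b(R+s_n/2)/x_i$.
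\end{proof}

\begin{remark}
The multiplicity is visible in prices that occur with positive probability. In equilibrium, $1-S_{i3}=\delta\big(1+c_i/(2+p_i)\big)$. For the coordinates $u_+$ we have $c_i\ne0$, and these coordinates determine $p$. Hence different equilibrium strategies have different prices on the equilibrium path.
\end{remark}

\section{Complexity of equilibria in binary games}\label{s:compl}

In this section, games are given by explicit lists of rational numbers. We refer to \citet{ey} for the classes FIXP and PPAD. The class $\exists\bR$ consists of the problems that reduce to the real solvability of systems of polynomial equations and inequalities.

\subsection{Exact equilibria}

\begin{theorem}\label{t:exact}
For binary games, finding a Kyle equilibrium is FIXP-complete, and deciding whether $\cE$ has more than one element is $\exists\bR$-complete.
\end{theorem}

\begin{proof}
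Membership in FIXP is Lemma~\ref{l:member}. Membership in $\exists\bR$ holds because the equilibrium conditions are polynomial.

Finding a Nash equilibrium of a three-player game is FIXP-complete \citep{ey}. For such a game, take variables $z_{ka},\omega_k\in[0,1]$ for each player $k$ and action $a$. Let $G_{ka}(z)$ be $1/2$ plus the bilinear expected payoff of action $a$, with payoffs scaled such that $0<G_{ka}<1$ on the whole cube. Consider the map
\[
z_{ka}\mapsto{\rm clip}\big(z_{ka}+G_{ka}(z)-\omega_k\big),\qquad\omega_k\mapsto{\rm clip}\Big(\omega_k+\sum_az_{ka}-1\Big).
\]
At a fixed point, $\sum_az_{ka}>1$ would force $\omega_k=1$ and then $z_{ka}=0$ for all $a$. Likewise, $\sum_az_{ka}<1$ would force $\omega_k=0$ and then $z_{ka}=1$ for all $a$. So $z$ is a profile of mixed strategies. If $z_{ka}>0$, then $G_{ka}\ge\omega_k\ge G_{ka'}$ for all $a'\ne a$. Hence $z$ is a Nash equilibrium. The map has depth one, and Theorem~\ref{t:univ} recovers each $z_{ka}$ as a rational multiple of a single coordinate of $\xi$. This is a reduction of the kind required for FIXP.

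It is $\exists\bR$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution in $[1/2,2]^d$ \citep{aam}. Rescale the domain to $[0,1]^d$, and let $f$ be the sum of the squared residuals. The map
\[
(z_0,z)\longmapsto\big(1-\min\{1,f(z)+1-z_0\}\big)(z_0,z)
\]
of $[0,1]^{d+1}$ has bounded depth. Its fixed points are the origin and the points $(1,z)$ with $f(z)=0$. Now apply Theorem~\ref{t:univ}.
\end{proof}

\subsection{Approximate equilibria}

By a \emph{polymatrix game} we always mean a game on a bipartite graph of degree at most three. Each player has the actions $0$ and $1$, and receives the sum of her payoffs, which lie in $[0,1]$, from two-player games with her neighbours. The \emph{regret} of a player in a mixed profile is the amount she could gain by deviating.

By \citet[Theorem~1]{rub}, there is a constant $\eps_0>0$ such that it is PPAD-hard to find a profile in which all regrets are at most $\eps_0$. For the last assertion of the next theorem we need a stronger statement.

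\begin{assumption}[PCP for PPAD]\label{a:pcp}
For some constant $\eps_1>0$, it is PPAD-hard to find a profile of a polymatrix game in which all but a fraction $\eps_1$ of the players have regret at most $\eps_1$.
\end{assumption}

This was conjectured by \citet{bpr}, who also give an equivalent formulation for generalised circuits. That formulation is the main result of the preprint \citet{openai}.

\begin{theorem}\label{t:approx}
Given a binary game and a rational $\eps>0$, finding an $\eps$-equilibrium is PPAD-complete. It is PPAD-hard even if $1/\eps$ is bounded by a polynomial in the number of orders. Under Assumption~\ref{a:pcp}, it is PPAD-hard for some constant $\eps>0$.
\end{theorem}

\begin{proof}
Membership is Lemma~\ref{l:member}. For hardness, take a polymatrix game with sides $I$ and~$J$. By adding isolated players, which at most doubles the number of players, we may assume that $|I|=|J|=N$. Let $\theta>0$ be small and rational, and put $\eps:=\theta^5$.

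We construct a binary game such that every $\eps$-equilibrium yields a profile in which all but a fraction $O(\theta^{1/4})$ of the players have regret $O(\theta^{1/4})$. The constants are absolute. The two hardness statements follow by taking for $\theta$ a small multiple of $N^{-4}$ or a small constant, respectively.

\emph{Step 1 (Signals).} Use \eqref{e:orders} with $n+1=2N$ and $R\ge s_n/\eps$. Label the buy orders by pairs $(i,a)\in I\times\{0,1\}$ and the sell orders by pairs $(j,b)\in J\times\{0,1\}$. Put $\hat p_{ia}:=Np_{ia}$ and $\hat p_i:=\hat p_{i0}+\hat p_{i1}$, and define $\hat q_{jb},\hat q_j$ likewise. Let $G_{ia,jb}$ and $H_{ia,jb}$ be the payoffs of $i$ and $j$ on their edge, and zero if there is no edge. Writing $1$ for the sum of all coordinates, the signals are
\[
\begin{array}{c|cc}
m&P_m&Q_m\\\hline
i\in I&\hat p_i&1\\
j\in J&1&\hat q_j\\
(j,b)&1+\theta\sum_{i,a}G_{ia,jb}\,\hat p_{ia}&\theta^2\hat q_{jb}\\
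(i,a)&\theta^2\hat p_{ia}&1+\theta\sum_{j,b}H_{ia,jb}\,\hat q_{jb}
\end{array}
\]
For each order, the coefficients sum to $O(N)$ over all signals. For any prices, \eqref{e:U} reads
\begin{equation}\label{e:Uia}
U_{ia}/N=c+(1-S_i)+\theta\sum_{j,b}G_{ia,jb}(1-S_{jb})+\theta^2(1-S_{ia}),
\end{equation}
where $c$ does not depend on $(i,a)$. The formula for $U'_{jb}$ is symmetric.

\emph{Step 2 (Direction of trades).} Let $(\xi,S)$ be an $\eps$-equilibrium. Given a revealing flow, the order is known and the price is fair. So these flows contribute zero to $u(\xi,S)$. At the other flows, sales of type $1$ and purchases of type $0$ contribute at most zero. Together with \eqref{e:gain}, this gives
\begin{equation}\label{e:regret}
\Big(\max U-\sum_{i,a}\xi(1,x_{ia})U_{ia}\Big)+2\Big(\max U'-\sum_{j,b}\xi(0,-2x_{jb})U'_{jb}\Big)=O(N\eps).
\end{equation}
Both brackets are nonnegative.

From the table, $\max U\ge\sum_{k\in I\cup J}(1-S_k)$ and $\max U'\ge\sum_{k\in I\cup J}S_k$. One of the two maxima is therefore at least $N$, say $\max U$; the other case is symmetric. By \eqref{e:regret}, type $1$ buys with probability $1-O(\eps)$. For each signal $j\in J$, the right-hand side of \eqref{e:bayes} is then at least $1/2$, while the square brackets in \eqref{e:bayes} sum to at most $2N$ over $j\in J$. Jensen's inequality gives $\max U'\ge\sum_jS_j\ge N/4$. Hence type $0$ sells with probability $1-O(\eps)$.

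Let $p$ be the law of the order of type $1$ given that she buys, and $q$ that of type $0$ given that she sells. In the $\ell^1$-norm, $p-p^1$, $p^0$, $q-q^0$ and $q^1$ are all $O(\eps)$. Put $\bar S_m:=P_m(p)/(P_m(p)+Q_m(q))$, where the denominator is at least $1$. From \eqref{e:bayes} and \eqref{e:regret} we get
\begin{equation}\label{e:two}
\sum_m\big(P_m(p)+Q_m(q)\big)|S_m-\bar S_m|=O(N\eps),\qquad\sum_{i,a}p_{ia}(\max U-U_{ia})=O(N\eps).
\end{equation}

\emph{Step 3 (Equal masses).} Bound $\max U$ from below by the average of the $U_{ia}$. Then \eqref{e:Uia} and \eqref{e:two} yield $N^{-1}\sum_i(\hat p_i-1)S_i\le O(\theta)$. By \eqref{e:two}, we may replace $S_i$ by $\bar S_i=\hat p_i/(1+\hat p_i)$. As $\sum_i(\hat p_i-1)=0$, we obtain
\[
\frac1N\sum_i\frac{(\hat p_i-1)^2}{2(1+\hat p_i)}=O(\theta),\qquad\text{and so}\qquad\frac1N\sum_i|\hat p_i-1|=O(\theta^{1/2})
\]
by the Cauchy--Schwarz inequality. The same holds for $q$.

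\emph{Step 4 (Decoding).} Define the profile $\sigma_{ia}:=\hat p_{ia}/\hat p_i$ and $\sigma_{jb}:=\hat q_{jb}/\hat q_j$, with an arbitrary choice if a denominator vanishes. Call $i\in I$ \emph{good} if
\[
|\hat p_i-1|\le\theta^{1/4},\qquad\max_a|S_{ia}-\bar S_{ia}|\le\theta^4,\qquad\sum_a\hat p_{ia}(\max U-U_{ia})/N\le\theta^4,
\]
and likewise for $j\in J$. By Markov's inequality and the degree bound, all but a fraction $O(\theta^{1/4})$ of the players have only good players within distance two.

Let $i$ be such a player. Then $S_{ia}=O(\theta^2)$, and $1-S_{jb}=\theta^2\sigma_{jb}+O(\theta^{9/4})$ for each neighbour $j$. Hence
\[
U_{ia}/N=c_i+\theta^3\sum_{j,b}G_{ia,jb}\sigma_{jb}+O(\theta^{13/4}),
\]
where $c_i$ does not depend on $a$. The third property of a good player now shows that the regret of $i$ is $O(\theta^{1/4})$. The players in $J$ are treated symmetrically.
\end{proof}

\section{Games with a continuum of orders}\label{s:cont}

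So far, most order flows identify the insider's order, an effect that \citet{kl} exclude by their Assumption~3.1. We now consider games in which it is absent. Definition~\ref{d:eq} applies unchanged if $E_X$ is an interval, $\zeta$ has a density and $S$ is measurable. In this case, an algorithm has to output a strategy with finite support.

\begin{theorem}\label{t:cont}
Let $\rho>0$. In each of the following two classes of games with finitely many true values, it is PPAD-hard to find an $\eps$-equilibrium, where $1/\eps$ is bounded by a polynomial in the size of the input.
\begin{enumerate}
\item[(i)] $E_X=[-\frac1{10},\frac1{10}]$, and $\zeta$ has a step density on $[-1,1]$ with values in $[\frac{1-\rho}2,\frac{1+\rho}2]$.
\item[(ii)] $E_X=\{-K,\dots,K\}$ and $E_Z=\{-L,\dots,L-1\}$ with $L=10K$, and $|2L\zeta(z)-1|\le\rho$ for all $z\in E_Z$.
\end{enumerate}
\end{theorem}

In the construction, two likely types trade at the position limits and generate an almost linear price impact. Each player of a polymatrix game is represented by an unlikely type who chooses between two orders. Small spikes in the noise density make these types interact as prescribed.

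\subsection{Construction of the game}

Take a polymatrix game with players $1,\dots,n$, where $n\ge2$. Put $\sigma_k:=1$ for $k\in I$ and $\sigma_k:=-1$ for $k\in J$. If each player $l$ chooses action $1$ with probability $t_l$, the advantage of action $1$ for player $k$ has the form $\alpha_k+\sum_l\alpha_{kl}t_l$. Here $|\alpha_k|\le3$, $|\alpha_{kl}|\le2$, and $\alpha_{kl}=0$ unless $k$ and $l$ are neighbours.

Fix $\gamma\le10^{-3}$ such that $5\sqrt\gamma\le\rho$ and $1/\gamma$ is a multiple of $40$. Constants may depend on~$\gamma$. We choose a large even square $a$, then a small rational $\eta>0$, and put $\eps:=\eta^3$. We write $o(1)$ for a quantity bounded by $n^Ca^{-1/2}+(na)^C\eta$ for some constant $C$. All such terms can be made small with $a$ and $1/\eta$ polynomial in $n$. Put
\[
L:=2a/\gamma,\qquad K:=L/10\ge200a,\qquad r_k:=4(k+4nk^2),\qquad x_k:=\sigma_k(a+r_k).
\]
The $r_k$ have distinct pairwise sums, and for large $a$ so do the $x_k$.

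We work with $E_X=[-K,K]$ and the noise density $w/\Lambda$, where
\[
w:=\mathbf 1_{[-L,L)}+\sum_sd_s\mathbf 1_{[z_s,z_s+1)},\qquad\Lambda:=\int w.
\]
Dividing all orders by $L$ gives a game in class (i). If only integer orders are allowed, the integer part of the order flow is a sufficient statistic, and we get a game in class (ii). The proof below covers both cases.

The \emph{spikes} $(z_s,d_s)$ have positions in $4\bZ$ and are of three kinds.

\emph{Edge spikes.} Put $\mu:=\gamma^3/(4n^2)$. For the $e$-th edge $\{i,j\}$, with $i\in I$ and $j\in J$, solve
\begin{equation}\label{e:edge}
-\gamma m_e-2(1+\gamma)m_e'=-\mu\alpha_{ij},\qquad\gamma m_e-2(1-\gamma)m'_e=\mu\alpha_{ji}.
\end{equation}
The solution satisfies $|m_e|,|m'_e|\le(\gamma/n)^2$. Let $y_e:=4r_ne$ and $y_e':=y_e+19K/2$. Place two \emph{central} spikes at $y_e-x_i$ and $y_e-x_j$ with heights $\gamma/n$ and $m_en/\gamma$. Place two \emph{upper} spikes at $y'_e-x_i$ and $y'_e-x_j$ with heights $\gamma/n$ and $m'_en/\gamma$. Let $M$ and $M'$ be the sums of the squared heights of all central and of all upper spikes. Then $M,M'\le3\gamma^2$.

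\emph{Correcting spikes.} Place spikes at $\pm9K$. Their heights are rational approximations, within $1/a$, of the positive solution $d_\pm$ of
\begin{equation}\label{e:diag}
\begin{aligned}
4\gamma+\gamma M-2(1-\gamma)M'-2(1-\gamma)d_+^2+\gamma d_-^2&=0,\\
-4\gamma-\gamma M-2(1+\gamma)M'-\gamma d_+^2+2(1-\gamma)d_-^2&=0.
\end{aligned}
\end{equation}
This is a linear system for $d_\pm^2$, and its solution lies in $[\gamma,3\gamma]^2$.

\emph{Anchor spikes.} Place spikes of height $d_0:=5/\sqrt a$ at $2K$ and at $3K-|x_k|$ for each $k$.

For large $a$ we have $\sum_s|d_s|\le4\sqrt\gamma<1/4$, and the density satisfies the required bounds. The true value takes the values $\pm1$ with weight $1$ each, and values $v_1,\dots,v_n$ with weight $\eta$ each. The weights are normalised by $2+n\eta$. The $v_k$ are specified in Steps~1 and~4 below.

\subsection{Proof of Theorem~\ref{t:cont}}

\begin{proof}
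\emph{Step 1 (Reference prices).} Suppose that only the types $\pm1$ are present and order $\pm K$. On $[-L-K,L+K)$, the rational price is
\[
S_0(y):=\frac{w(y-K)-w(y+K)}{D_0(y)},\qquad D_0(y):=w(y-K)+w(y+K)\ge\tfrac12.
\]
Call the intervals $[z_s\pm K,z_s\pm K+1)$ \emph{irregular}. Outside these intervals,
\begin{equation}\label{e:regions}
(S_0,D_0)=(-1,1),\ (0,2),\ (1,1)\qquad\text{on}\quad y<-9K,\quad|y|<9K,\quad y>9K,
\end{equation}
respectively. On the two outer regions, $S_0=\pm1$ holds without exception. Hence, for $|x|\le K$,
\[
N_0(x):=\int w(y-x)S_0(y)\,dy=2x+\int_{-9K}^{9K}S_0+\sum_sd_s\int_{x+z_s}^{x+z_s+1}S_0,
\]
and $|N_0(x)-2x|\le1$.

Now let $|x-\sigma a|\le a/2$ with $\sigma=\pm1$. The spikes shifted by $x$ lie within $3a$ of the points $0,2K,3K,\pm9K,19K/2$, and they do not cross $\pm9K$ as $x$ varies. The irregular intervals lie within $2a$ of the points $\pm K,2K,3K,4K,\pm8K,17K/2,\pm10K,21K/2$. Overlaps therefore occur only near $2K$ and $3K$, and they involve only anchor spikes. With $T(x):=(1-|x|)^+$ and $\beta:=d_0^2/(2+d_0)$, we get
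\[
xN_0(x)=2x^2+\kappa_\sigma x+\beta|x|\sum_lT(|x|-|x_l|)
\]
for constants $|\kappa_\sigma|\le1$.

Put $v_k^0:=(4x_k+\kappa_{\sigma_k})/\Lambda=\sigma_k\gamma+o(1)$ and $G_k(x):=\Lambda\pi_{S_0}(v_k^0,x)$. Then $G_k(x_k\pm1)=2x_k^2-2$. We claim that
\begin{equation}\label{e:kink}
G_k(x_k\pm1)-G_k(x)\ge{\rm dist}(x,\{x_k-1,x_k+1\})\qquad\text{for all }|x|\le K.
\end{equation}
Write $u:=|x-x_k|$. For $u\le1$, the left-hand side is $(\beta|x|-2-2u)(1-u)$, and $\beta|x|\ge10$. For $u\ge1$ and $|x-\sigma_ka|\le a/2$, it is at least $2(u^2-1)$. Otherwise $u\ge a/3$, and it is at least $2u^2-2-2|x|\ge u$. This proves \eqref{e:kink}.

The true values will be $v_k=v_k^0+\eta c_k$ with $c_k=O(n)$.

\emph{Step 2 (Rounding).} Let $(\xi,S)$ be an $\eps$-equilibrium. Its \emph{loss} $\sup u(\cdot,S)-u(\xi,S)$ is at most $2K\eps$.

Since $w$ has total variation at most $5/2$, the average price $x\mapsto\int S(x+z)\zeta(dz)$ is Lipschitz with constant $3/(2L)$. Its mean under $\nu\otimes\xi$ is $E[V]=o(1)$. So it is bounded by $0.4$ in absolute value, and the expected cost of an order is Lipschitz with constant $0.55$. The types $\pm1$ therefore lose at least $0.45$ times their distance from $\pm K$.

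We use the following stability property. Suppose that the orders are moved by an expected distance $\Delta$, and that afterwards the types $\pm1$ order $\pm K$. By the bound on the variation of $w$, the numerator and the denominator in Bayes' formula, formed with $w$ and the weights $1$ and $\eta$, change by $O(\Delta)$ in $L^1$. The new denominator is at least $1/2$. Hence the price function changes by $O(\Delta)$ in $L^1$, and every gain changes by $O(\Delta)$. As gains are Lipschitz in the order, the loss increases by at most $O(\Delta)$.

First, move the types $\pm1$ to $\pm K$. The loss remains $O(a\eps)$, and now $\|S-S_0\|_\infty=O(n\eta)$. Thus $\Lambda\pi_S(v_k,\cdot)-G_k$ has Lipschitz constant $O(an\eta)\le1/2$. By \eqref{e:kink}, type $k$ loses at least $1/(2\Lambda)$ times her distance from the nearer of the points $x_k\pm1$.

Second, move her order to that point. In the resulting strategy, type $k$ orders $x_k+1$ with probability $t_k:=\xi(v_k,(x_k,K])$, and $x_k-1$ otherwise. The loss is $O(a^2\eps)$. Conditionally on type $k$, it is $O(a^2\eta^2)$. From now on, $S$ denotes the rational price function of this strategy.

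\emph{Step 3 (Interaction).} Put
\[
\delta_k(y):=w(y-x_k-1)-w(y-x_k+1),\qquad\varphi_l:=\frac{v_l^0-S_0}{D_0},\qquad\Gamma_{kl}:=\int\delta_k\delta_l\varphi_l.
\]
We show that
\begin{equation}\label{e:Gamma}
\Gamma_{kl}=-\sigma_k\mu\alpha_{kl}+o(1)\qquad\text{for all }k,l.
\end{equation}
The anchor spikes have total mass $o(1)$ and can be omitted from $\delta_k$ and $\delta_l$. The remaining part of $\delta_k$ equals $\pm1$ on the interval of length two centred at $x_k\pm L$. For each remaining spike, it equals $\pm d_s$ on the unit interval starting at $x_k+z_s\pm1$. None of these intervals meets an irregular one. By \eqref{e:regions}, the function $\varphi_l$ takes on them, up to $o(1)$, the values
\[
\sigma_l\gamma+1,\qquad\sigma_l\gamma/2,\qquad\sigma_l\gamma-1
\]
in the lower, middle and upper region, respectively.

Let $k=l$. The two intervals of length two contribute $4\sigma_k\gamma$. Central spikes fall into the middle region and upper spikes into the upper region. The spike at $9\sigma_kK$ falls into the adjacent outer region, and the spike at $-9\sigma_kK$ into the middle region. Thus $\Gamma_{kk}$ equals, up to $o(1)$, the first left-hand side of \eqref{e:diag} for $k\in I$ and the second for $k\in J$. Both vanish.

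Let $k\ne l$. An overlap then requires $x_k+z_s=x_l+z_{s'}$ for two central or for two upper spikes. This reads
\[
x_k-x_i+y_e=x_l-x_{i'}+y_{e'},
\]
where $i$ and $i'$ are endpoints of the edges $e$ and $e'$. For large $a$, the multiples of $a$ must cancel. The spacing of the $y_e$ then forces $e=e'$. Since the pairwise sums of the $x$'s are distinct, $k=i$ and $l=i'$. So only neighbours interact, through one central and one upper pair of spikes. For $i\in I$ and $j\in J$, the resulting values of $\Gamma_{ij}$ and $\Gamma_{ji}$ are, up to $o(1)$, the left-hand sides of \eqref{e:edge}. This proves \eqref{e:Gamma}.

\emph{Step 4 (Decoding).} By Bayes' formula, uniformly in $y$,
\[
S(y)=S_0(y)+\eta\sum_l\varphi_l(y)\big[w(y-x_l+1)+t_l\delta_l(y)\big]+O(n^2\eta^2).
\]
Put $\chi_k(y):=x_k\delta_k(y)+w(y-x_k-1)+w(y-x_k+1)$. Since $G_k(x_k+1)=G_k(x_k-1)$ and $\int|\delta_l|=O(1)$,
\begin{align*}
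\Lambda\big[\pi_S(v_k,x_k+1)-\pi_S(v_k,x_k-1)\big]&=2\Lambda v_k-\int\chi_kS\\
&=\eta\Big[2\Lambda c_k-b_k-x_k\sum_l\Gamma_{kl}t_l+O(n)\Big]+O(an^2\eta^2),
\end{align*}
where
\[
b_k:=\sum_l\int\chi_k(y)\varphi_l(y)w(y-x_l+1)\,dy=O(an).
\]
The rational number $b_k$ depends neither on $t$ nor on $c$, and it can be computed in polynomial time. We define $c_k:=(b_k+a\mu\alpha_k)/(2\Lambda)=O(n)$. By \eqref{e:Gamma}, the advantage of the order $x_k+1$ over $x_k-1$ is then
\[
\frac{\eta a\mu}\Lambda\Big(\alpha_k+\sum_l\alpha_{kl}t_l+o(1)\Big).
\]
The conditional loss of type $k$ is $O(a^2\eta^2)$. Hence every player has regret $o(1)$ in the profile $t$. With $a$ and $1/\eta$ polynomially large, this is at most the constant $\eps_0$ of \citet{rub}.
\end{proof}

\begin{remark}
The games with real orders constructed here do have equilibria. Take an exact equilibrium of the game with integer orders. In Step~2 no order has to be moved, and the estimates of that step show that no real order is better.

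In contrast to Theorem~\ref{t:approx}, the hardness in Theorem~\ref{t:cont} is carried by true values of small probability, and the position limit is used in Step~2. We leave open whether hardness persists for Gaussian noise or without a position limit.
\end{remark}

\appendix
\section{Appendix}

The upper bounds in Section~\ref{s:compl} follow by standard arguments.

\begin{lemma}\label{l:member}
For binary games, finding a Kyle equilibrium is in FIXP, and finding an $\eps$-equilibrium is in PPAD.
\end{lemma}

\begin{proof}
Put $g(v,x):=\big(\pi_S(v,x)-\sum_{x'}\xi(v,x')\pi_S(v,x')\big)^+$ and consider the map
\[
\xi(v,x)\mapsto\frac{\xi(v,x)+g(v,x)}{1+\sum_{x'}g(v,x')},\qquad S(y)\mapsto S(y)+\sum_{v,x}\nu(v)\xi(v,x)\zeta(y-x)\big(v-S(y)\big).
\]
The first component is Nash's map. The second is a convex combination of $S(y)$ and the true values. So this is an algebraic self-map of a polytope, and its fixed points are the Kyle equilibria. This proves membership in FIXP.

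We turn to PPAD. Suppose first that no flow can arise both from a buy order and from a sell order. Let type $1$ buy and type $0$ sell, and price the flows that can arise from a buy order at $1$ and all others at $0$. This is an equilibrium.

Otherwise, $x+z=x'+z'$ for some $x>0>x'$ and $z,z'\in E_Z$. For every $S$, the optimal profit is then at least $u_0:=\frac12\min\{x\zeta(z),|x'|\zeta(z')\}$. It suffices to find a strategy whose loss under rational prices is at most $\eps u_0$.

Let $\Pi$ be the Euclidean projection onto $\Xi$, and let $\kappa\in(0,1)$. For a point $\omega$ of the cube $[0,1]^{E_V\times E_X}$, let $\xi^\omega$ be the mixture of $\Pi\omega$ and the uniform strategy with weights $1-\kappa$ and $\kappa$. Let $\pi^\omega$ be the vector of gains under its unique rational price function. The map
\[
G(\omega):=\Pi(\Pi\omega+\pi^\omega)
\]
can be evaluated in polynomial time and has a Lipschitz constant of polynomial bit length. For such maps, finding $\omega$ with $\|G(\omega)-\omega\|_2\le\kappa$ is in PPAD \citep[Proposition~2.2]{ey}. Such a point satisfies $\|G(\omega)-\Pi\omega\|_2\le\kappa$, and the variational inequality for the projection gives
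\[
\langle\pi^\omega,\xi'-\xi^\omega\rangle\le\kappa(2+3\|\pi^\omega\|_2)\qquad\text{for all }\xi'\in\Xi.
\]
All gains are bounded by $\max_{x\in E_X}|x|$ in absolute value. Hence a $\kappa$ of polynomial bit length makes the loss at most $\eps u_0$.
\end{proof}

\end{document}
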